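# The Koopman–Nemytskii Operator on Nonparametric Policy Classes: Sharp Loss of Sobolev Regularity and Learning Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Koopman–Nemytskii operator sends the kernel features of a state and of a feedback law to the feature of the next state. It was introduced with the same Sobolev index for both state features. We show that this is impossible for every policy kernel, already for a scalar linear system, and we determine how many derivatives must be given up. Consider a smooth system with $d$ states and $q\le d$ inputs whose Jacobian and input Jacobian have full rank, and a norm-bounded policy class containing all small quadratic perturbations of one smooth policy. The operator then exists for some policy kernel if and only if the loss exceeds $(d+q)/2$. For its weaker, operator-valued form the threshold is $d/2$. One explicit, system-independent family of kernels attains both, even on infinite-dimensional classes. From noise-free snapshots, and for Sobolev indices $s$ with $s-d/2\notin\mathbb N$, we construct a finite-rank predictor whose rate does not involve the number of policy parameters. The rate is minimax optimal near nondegenerate, strictly invariant systems when the graphs of the policies cover an open set. Under strict invariance and uniform exponential stability, the multi-step error decays exponentially in time.

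## 1 Introduction

Composition with a map acts linearly on functions. The Koopman operator $K_fg=g\circ f$ uses this to describe a nonlinear system, and it is bounded on Sobolev-type reproducing kernel Hilbert spaces (RKHSs) when $f$ is smooth and nondegenerate [2]. For a controlled system
$$x_{t+1}=f(x_t,a_t),\qquad x_t\in\mathbb X\subset\mathbb R^d,\quad a_t\in\mathbb R^q,\tag{1}$$
one also wants linearity in a feature of the input. This leads to tensor products of RKHSs [3, 4].

Tang [1] replaced the input by a feedback law $u$ from a class $\mathbb U$. With $f_u(x)=f(x,u(x))$, state features $\phi_x$ and policy features $\varphi_u$, the *Koopman–Nemytskii operator* is
$$T:\ \phi_x\otimes\varphi_u\mapsto\phi_{f_u(x)}.\tag{2}$$
The main theorem of [1] (Theorem 3.1, with Definition 3.3) asserts that (2) is bounded on a linear–Sobolev space $\mathring H^s$, for every universal kernel on a compact policy class. For $d_v$ policy parameters and $m$ snapshots, [1, Th. 4.1] then states a prediction error of order
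$$m^{-\frac{s-d/2}{d+d_v}}\,\|T\|\,|x|.\tag{3}$$
This paper replaces the existence statement by an exact condition and improves the rate (3).

### 1.1 Motivation for unequal indices: A scalar linear system

Take $f(x,a)=x/2+a$ on $[-1,1]$ and $u(x)=vx$ with $|v|\le 1/4$. These satisfy the hypotheses of [1]. If $g$ oscillates at frequency $\lambda$, then $g(f_u(x))$ does so in both $x$ and $v$. A tensor norm multiplies the costs of the two oscillations, whereas the norm of $g$ pays for only one.

Theorem 3.2 makes this rigorous: in this example no policy kernel makes (2), or its operator-valued form, bounded. The proof in [1] takes a weak limit of uniform approximants whose RKHS norms need not stay bounded. We therefore give the current state an index $\sigma$ that may be smaller than $s$, and ask for the least loss $s-\sigma$.

### 1.2 Motivation for a new policy kernel: Nonparametric classes

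A Sobolev kernel on $d_v$ parameters must have order above $d_v/2$, and the direct argument (Remark 3.2) loses that many derivatives. It gives nothing for infinite-dimensional classes. However, a policy acts only through its graph in $\mathbb R^{d+q}$. This suggests a kernel on graphs, with a loss that depends only on $d$ and $q$.

### 1.3 Contributions of this work

All results use the smoothness orders of [1] (Assumption 3.1), together with the conditions named below.

1. **Existence.** If $\mathrm Df$ has rank $d$ on the graphs of the policies, then $T$ exists for any loss above $(d+q)/2$. If $\mathrm D_af$ has rank $q$ there, the operator-valued form exists for any loss above $d/2$. The kernels are explicit, and $\mathbb U$ need not be compact or parameterized (Theorem 3.1).
2. **Sharpness over all kernels.** Suppose that $f$ is smooth, both rank conditions hold, and $\mathbb U$ contains the small quadratic perturbations of a smooth policy. Then no positive semidefinite kernel works at or below these thresholds (Theorem 3.3). In particular, the two forms, which [1] identifies, are inequivalent.
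3. **Learning.** Let $\nu=s-d/2\notin\mathbb N$, and let the dynamics have smoothness $k\ge s+1$. From $m$ well-spread exact snapshots, a predictor of rank at most $n$ achieves the error
$$\big(m^{-k\min(\nu,1)/(d+q)}+n^{-\nu/d}\big)|x|.$$
For $n\asymp m$ this is strictly faster than (3) whenever $d_v\ge q$. It is optimal under the nondegeneracy conditions of Theorem 4.2. The predictor is not kernel EDMD.
4. **Long horizons.** The uniform-in-time bounds in [1] assume that the true and learned operators have norm below one. We assume instead strict invariance and uniform exponential stability. We obtain exponentially decaying errors and a suboptimality bound for undiscounted costs (Theorems 4.3, 4.4 and 5.1).

### 1.4 Related works

**Koopman operators on kernel spaces.** Köhne et al. [2] proved Sobolev invariance and uniform error bounds for kernel EDMD. Bold et al. [7] obtained bounds proportional to the state. The space $\mathring H^s$ is due to Tang and Ye [5], and we use its quotient description from [6]. For autonomous systems, [6] also uses positive smoothing to stabilize spectral approximation.

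**Models with inputs and policies.** The closest work after [1] is that of Morris, Ye and Tang [4]. It states a lossless open-loop tensor model and the rate $m^{-(\nu-q/2)/(d+q)}$. Our obstruction also applies to that model (Remark 3.3). Novelli et al. [8] represent a fixed policy by an operator between kernel spaces. Tang [9] synthesizes nonparametric controllers for continuous-time input-affine systems, where the generator is affine in the policy. We know of no earlier determination of the least loss over all policy kernels.

**Analytical tools.** Comparing surfaces through kernel norms of their measures is an idea from shape analysis [10]. The necessity proof uses Hörmander's $L^2$ argument for oscillatory integrals [11]. The number $d/2$ is also the threshold in Maurin's theorem on Hilbert–Schmidt Sobolev embeddings [12]. Local polynomial reproduction [13], near-minimal interpolants and lower bounds by bump functions [14] are standard.

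### 1.5 Organization of the paper and notations

Section 2 lists the cited facts, and §3 treats existence. Learning is studied in §4 and policy selection in §5. Section 6 concludes.

**Notations.** We write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, and "smooth" means $C^\infty$. For real $k>0$, the space $C^k$ consists of functions with bounded derivatives up to order $j=\lceil k\rceil-1$, those of order $j$ being Hölder with exponent $k-j\in(0,1]$. A kernel is any positive semidefinite function. Spaces are complexified when needed. Constants in $\lesssim$ do not depend on the observable, state, policy, time, data or mesh size.

## 2 Preliminaries

Throughout, $\mathbb X$ is the closure of a bounded Lipschitz domain that contains the origin.

### 2.1 Reproducing kernel Hilbert spaces

**Fact 2.1** ([15]). Let $\mathcal N_\varkappa$ be the RKHS of a kernel $\varkappa$, with features $\varphi_u$. A function $H$ lies in $\mathcal N_\varkappa$ with norm at most $C$ if and only if
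$$\Big|\sum_jc_jH(u_j)\Big|\le C\Big\|\sum_jc_j\varphi_{u_j}\Big\|$$
for all finite sums. The Hilbert tensor product of two RKHSs is the RKHS of the product kernel. Composition with any map is a contraction into the RKHS of the pulled-back kernel.

### 2.2 Sobolev and linear–Sobolev spaces

**Fact 2.2** ([12, 16]).

(i) $H^s(\mathbb R^d)\subset C^{s-d/2}$ if $s-d/2$ is positive and not an integer.

(ii) The spaces $H^t(\mathbb X)$, $t\ge0$, form an interpolation scale and have a common bounded extension operator to $\mathbb R^d$.

(iii) Multiplication by a $C^k$ function is bounded on $H^t$ for $0\le t<k$.

(iv) Let $Y:\mathbb R^n\to\mathbb R^d$ be locally $C^k$, $k>1$, with $\mathrm DY$ of full rank on the support of $\chi\in C_c^\infty(\mathbb R^n)$. If $t>0$ and $t':=t+\max(d-n,0)/2<k$, then
$$\|\chi\cdot(\gamma\circ Y)\|_{H^t(\mathbb R^n)}\lesssim\|\gamma\|_{H^{t'}(\mathbb R^d)}.$$
The constant is controlled by bounds on $\chi$ and its support, the local $C^k$ norm of $Y$, and the least singular value of $\mathrm DY$.

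In local $C^k$ coordinates, the map in (iv) is a projection or an inclusion. The second case is the trace theorem.

For $s>d/2$, the *linear–Sobolev space* $\mathring H^s$ consists of the functions
$$g(x)=x^\top\mathbf g(x),\qquad x\in\mathbb X,\quad \mathbf g\in H^s(\mathbb R^d)^d,$$
normed by the least value of $\|\mathbf g\|_{H^s}$. From now on $\mathbf g$ denotes the minimizer, which depends linearly on $g$. This space is the RKHS of a linear–radial kernel [5, 6], whose features we denote by $\phi^s_x$.

The space $\mathring H^s$ embeds in $H^s(\mathbb X)$. Conversely, the representation $g=x^\top(gx/|x|^2)$ gives
$$\|g\|_{\mathring H^s}\lesssim\|g\|_{H^s(\mathbb R^d)}\quad\text{if $g$ vanishes on a fixed neighborhood of }0.\tag{4}$$

### 2.3 Scattered data

The *fill distance* of points $z_i$ in a set $\mathbb D$ is $\eta=\sup_{z\in\mathbb D}\min_i|z-z_i|$.

**Fact 2.3** ([13, Th. 3.14]). Let $\mathbb D$ be compact and satisfy an interior cone condition, and fix a degree. There are $C,\eta_0>0$ such that, if $\eta\le\eta_0$, every polynomial $P$ of at most that degree satisfies
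$$|P(z)|\le2\max\{|P(z_i)|:|z_i-z|\le C\eta\},\qquad z\in\mathbb D.$$

## 3 Koopman–Nemytskii Operator

**Assumption 3.1.** Let $s>d/2$ and $k\ge s+1$. With $z=(x,a)$, we have $f(z)=M(z)z$ and $\|M\|_{C^k(\mathbb R^{d+q})}\le L$. Every $u\in\mathbb U$ comes with a gain $W_u$ such that $u(x)=W_u(x)x$ on $\mathbb X$ and $\|W_u\|_{C^k(\mathbb R^d)}\le L$. Moreover, $f_u(\mathbb X)\subset\mathbb X$.

Let $\Gamma$ be the compact closure of $\{(x,u(x)):x\in\mathbb X,\ u\in\mathbb U\}$. Put
$$r=\lceil s\rceil<k,\qquad \Omega_u=\begin{bmatrix}I\\W_u\end{bmatrix},\qquad A_u(x)=M(x,u(x))\Omega_u(x),$$
so that $f_u(x)=A_u(x)x$.

### 3.1 Definition with two Sobolev indices

**Definition 3.1.** Let $d/2<\sigma\le s$, and let $\varkappa$ be a kernel on $\mathbb U$. The *Koopman–Nemytskii operator* and its *operator-valued form* are the following bounded linear maps, when they exist:
$$T:\mathring H^\sigma\otimes\mathcal N_\varkappa\to\mathring H^s,\qquad T(\phi^\sigma_x\otimes\varphi_u)=\phi^s_{f_u(x)},$$
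$$T_1:\mathcal N_\varkappa\to\mathcal L(\mathring H^\sigma,\mathring H^s),\qquad (T_1\varphi_u)\phi^\sigma_x=\phi^s_{f_u(x)}.$$

For $\sigma=s$ these are the operators of [1]. If $T$ exists, so does $T_1$. By taking adjoints, $T$ exists exactly when the map sending $g$ to $(x,u)\mapsto g(f_u(x))$ is bounded from $\mathring H^s$ to $\mathring H^\sigma\otimes\mathcal N_\varkappa$. Likewise, $T_1$ exists exactly when
$$\Big\|\sum_jc_j\,g\circ f_{u_j}\Big\|_{\mathring H^\sigma}\lesssim\Big\|\sum_jc_j\varphi_{u_j}\Big\|\,\|g\|_{\mathring H^s}\tag{5}$$
for all finite sums.

### 3.2 A policy kernel and sufficient conditions

For $\xi\in\mathbb R^q$ let $E_u^\xi(x)=e^{i\xi\cdot u(x)}\Omega_u(x)$. For $\tau>q/2$ define
$$\varkappa_\tau(u,u')=\int_{\mathbb R^q}\Big[\langle E_u^\xi,E_{u'}^\xi\rangle_{L^2(\mathbb X)}+\langle\xi\rangle^{-2r}\langle E_u^\xi,E_{u'}^\xi\rangle_{H^r(\mathbb X)}\Big]\frac{\mathrm d\xi}{\langle\xi\rangle^{2\tau}},\tag{6}$$
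where the inner products are summed over matrix entries. This function is positive semidefinite, and it is real by the symmetry $\xi\to-\xi$. It is bounded because $\|E_u^\xi\|_{H^r}\lesssim\langle\xi\rangle^r$ and $2\tau>q$. It does not involve $f$.

Below, $\omega_u$ denotes the entry of $\Omega_u$ in any fixed position. For a function $G(x,a)$, we define its partial Fourier transform $G_\xi$ by $G(x,a)=\int G_\xi(x)e^{i\xi\cdot a}\,\mathrm d\xi$.

**Proposition 3.1** (Substitution of a policy). *Let Assumption 3.1 hold, with $\sigma>d/2$, $\tau>q/2$ and $s\ge\sigma+\tau+d/2$. For $G\in H^s(\mathbb R^{d+q})$, the function $H(x,u)=\omega_u(x)G(x,u(x))$ satisfies*
$$\|H\|_{H^\sigma(\mathbb X)\otimes\mathcal N_{\varkappa_\tau}}\lesssim\|G\|_{H^s}.$$

*Proof.* Since $s>(d+q)/2$, convergence in $H^s$ implies pointwise convergence. We may therefore take $G$ to be a Schwartz function.

Extend $\omega_ue^{i\xi\cdot u}$ from $\mathbb X$ by Fact 2.2(ii), and write the extension as $\int\Psi_u(\zeta,\xi)e^{i\zeta\cdot x}\,\mathrm d\zeta$. Introduce the weight
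$$\varpi(\zeta,\xi)=\langle\xi\rangle^{-2\tau}\big(1+|\zeta|^2/\langle\xi\rangle^2\big)^r.$$
The extension is bounded on both $L^2$ and $H^r$. Plancherel's theorem and (6) thus give
$$\iint\varpi\,\Big\|\sum_jc_j\Psi_{u_j}\Big\|^2\mathrm d\zeta\,\mathrm d\xi\lesssim\Big\|\sum_jc_j\otimes\varphi_{u_j}\Big\|^2\tag{7}$$
for scalars $c_j$. Expansion in an orthonormal basis extends (7) to coefficients in any Hilbert space.

With $G_{\zeta,\xi}(x)=e^{i\zeta\cdot x}G_\xi(x)$ we have
$$H(x,u)=\iint\Psi_u(\zeta,\xi)\,G_{\zeta,\xi}(x)\,\mathrm d\zeta\,\mathrm d\xi.$$
Because $2r>2\sigma+d$, rescaling $\zeta$ by $\langle\xi\rangle$ yields
$$\int\frac{\langle\zeta+\zeta'\rangle^{2\sigma}}{\varpi(\zeta,\xi)}\,\mathrm d\zeta\lesssim\langle\xi\rangle^{2\tau+d}\big(\langle\xi\rangle^{2\sigma}+\langle\zeta'\rangle^{2\sigma}\big)\lesssim\langle(\zeta',\xi)\rangle^{2s}.$$
Multiply by the squared modulus of the Fourier transform of $G$ at $(\zeta',\xi)$ and integrate:
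$$\iint\varpi^{-1}\|G_{\zeta,\xi}\|_{H^\sigma}^2\,\mathrm d\zeta\,\mathrm d\xi\lesssim\|G\|_{H^s}^2.\tag{8}$$

Let $\kappa_x$ be the features of $H^\sigma(\mathbb X)$. The reproducing property, Cauchy–Schwarz, (7) and (8) show that
$$\Big|\sum_jc_jH(x_j,u_j)\Big|\le\iint\|G_{\zeta,\xi}\|_{H^\sigma}\Big\|\sum_jc_j\Psi_{u_j}\kappa_{x_j}\Big\|\,\mathrm d\zeta\,\mathrm d\xi\lesssim\|G\|_{H^s}\Big\|\sum_jc_j\kappa_{x_j}\otimes\varphi_{u_j}\Big\|.$$
Fact 2.1 completes the proof. ∎

**Theorem 3.1** (Existence). *Let Assumption 3.1 hold, let $\sigma>d/2$, and use the kernel $\varkappa_\tau$ with $\tau>q/2$.*

*(a) If $\mathrm Df=[\mathrm D_xf\ \ \mathrm D_af]$ has rank $d$ on $\Gamma$ and $s-\sigma\ge\tau+d/2$, then $T$ exists.*

*(b) If $\mathrm D_af$ has rank $q$ on $\Gamma$ and $s-\sigma\ge\tau+(d-q)/2$, then $T_1$ exists.*

*Proof.* Choose $\chi\in C_c^\infty(\mathbb R^{d+q})$ equal to one near $\Gamma$ and supported where the relevant rank condition holds. Then $g(f_u(x))$ is a finite sum of terms
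$$x_l\,\omega_u(x)\,G(x,u(x)),\qquad G=\chi M_{ij}\cdot(\gamma\circ f),$$
where $\gamma$ is a component of $\mathbf g$. Multiplication by the coordinate $x_l$ is bounded from $H^\sigma(\mathbb X)$ to $\mathring H^\sigma$.

(a) Fact 2.2(iii)–(iv) gives $\|G\|_{H^s}\lesssim\|\gamma\|_{H^s}$. Now apply Proposition 3.1.

(b) Put $\ell=\tau+(d-q)/2\ge\tau$, and note that $\ell+\lceil\sigma\rceil<s+1\le k$. Fix a finite sum $\varphi=\sum_jc_j\varphi_{u_j}$ and set $E_\xi=\sum_jc_j\omega_{u_j}e^{i\xi\cdot u_j}$. For $\gamma\in C_c^\infty(\mathbb R^d)$ define
$$(\mathcal R\gamma)(x)=\sum_jc_j\omega_{u_j}(x)G(x,u_j(x))=\int G_\xi(x)E_\xi(x)\,\mathrm d\xi.$$

Let $|\alpha|+|\beta|\le\lceil\sigma\rceil$. By the chain rule, $\partial_x^\alpha G$ is a sum of functions $(\partial^{\alpha'}\gamma)\circ f$ with $|\alpha'|\le|\alpha|$, multiplied by $C^{k-|\alpha|}$ coefficients supported in $\operatorname{supp}\chi$. Fact 2.2(iii)–(iv), applied to the immersions $f(x,\cdot)$, gives
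$$\sup_x\int\langle\xi\rangle^{2\tau+2|\beta|}|\partial^\alpha G_\xi(x)|^2\,\mathrm d\xi\lesssim\|\gamma\|^2_{H^{\ell+|\alpha|+|\beta|}}.$$
Since $|\beta|\le r$, the interpolation inequality between $L^2(\mathbb X)$ and $H^r(\mathbb X)$ and (6) give
$$\int\langle\xi\rangle^{-2\tau-2|\beta|}\|\partial^\beta E_\xi\|_{L^2(\mathbb X)}^2\,\mathrm d\xi\lesssim\|\varphi\|^2.$$

The derivatives of $\mathcal R\gamma$ are sums of integrals $\int\partial^\alpha G_\xi\,\partial^\beta E_\xi\,\mathrm d\xi$. These converge uniformly in $x$ by the first estimate, because $\tau>q/2$ and $\partial^\beta E_\xi=O(\langle\xi\rangle^{|\beta|})$. Cauchy–Schwarz in $\xi$, followed by integration in $x$, yields
$$\|\mathcal R\gamma\|_{H^t(\mathbb X)}\lesssim\|\varphi\|\,\|\gamma\|_{H^{\ell+t}}$$
for $t=0$ and $t=\lceil\sigma\rceil$. Interpolation gives the case $t=\sigma$. As $\ell+\sigma\le s$, density proves (5). ∎

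**Remark 3.1** (Hypotheses and universality). The rank condition in (a) follows from the condition $\inf_{x,u}|\det\mathrm Df_u(x)|>0$ of [1], since $\mathrm Df_u=\mathrm Df\,[I;\mathrm Du]$ and $\mathrm Du$ is bounded. It also allows singular closed loops, such as deadbeat control. Existence for $\varkappa_\tau$ implies existence for $\varkappa_\tau+\varkappa'$ with any kernel $\varkappa'$, so a universal kernel may be added at no cost.

### 3.3 Necessary conditions for arbitrary kernels

**Definition 3.2.** Let $u_v\in\mathbb U$ be indexed by $v$ in an open subset of $\mathbb R^p$, $p\ge1$. Put $F(x,v)=f_{u_v}(x)$ and $\Phi(x,\theta,v)=\theta\cdot F(x,v)$ for $\theta\in\mathbb R^d$. The family is *effective* if there is a point $(x_0,\theta_0,v_0)$, with $x_0\in\operatorname{int}\mathbb X$, such that:

- $F$ is smooth near $(x_0,v_0)$ and $\mathrm D_xF(x_0,v_0)\ne0$;
- the $2d\times p$ matrix $\mathrm D_v\nabla_{(x,\theta)}\Phi$ has rank $p$ at that point.

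**Theorem 3.2** (Unavoidable loss). *Let Assumption 3.1 hold, let $d/2<\sigma\le s$, and let $\mathbb U$ contain an effective family with $p$ parameters. Let $\varkappa$ be any kernel on $\mathbb U$, not necessarily bounded or measurable. If $T$ exists, then $s-\sigma>p/2$. If $T_1$ exists, then $s-\sigma>\max(p-q,0)/2$.*

*Proof.* In both cases $T_1$ exists.

*Step 1: localization.* Each of $F$, $\theta^\top\mathrm D_xF$ and $\nabla_v\Phi$ has a nonzero derivative in $(x,\theta)$. After moving $(x_0,\theta_0)$ slightly, we may assume that none of them vanishes at the base point. Choose $\bar x\in\mathbb R^d$ with $\theta_0^\top\mathrm D_xF(x_0,v_0)\bar x=\pi$, and an integer $J\ge\sigma$.

Take small balls $B\subset\mathbb X$, $B'$ and $V$ around $x_0$, $\theta_0$ and $v_0$. On the closure of their product we can arrange that $F\ne0$, $\nabla_v\Phi\ne0$, and
$$\operatorname{Re}\Big(\frac{1-e^{i\theta^\top\mathrm D_xF\,\bar x}}2\Big)^J\ge\frac34,\qquad\big|\nabla_{(x,\theta)}\big(\Phi(x,\theta,v)-\Phi(x,\theta,v')\big)\big|\ge c|v-v'|.\tag{9}$$

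*Step 2: reduction to a bounded kernel.* Let $\mathcal N$ be the RKHS of $\varkappa(u_v,u_{v'})$ on $V$. The existence of $T_1$ and Fact 2.1 imply
$$\Big\|\sum_jc_j\,g(F(x_j,\cdot))\Big\|_{\mathcal N}\lesssim\|g\|_{\mathring H^s}\Big\|\sum_jc_j\phi^\sigma_{x_j}\Big\|.\tag{10}$$
Choose $\chi_0\in C_c^\infty(\mathbb R^d\setminus\{0\})$ equal to one on $F(B\times V)$, and put $g_\zeta(y)=\chi_0(y)e^{i\zeta\cdot y}$. By (4), $\|g_\zeta\|_{\mathring H^s}\lesssim\langle\zeta\rangle^s$.

By (10), the functions $\Theta_\zeta(x)=e^{i\zeta\cdot F(x,\cdot)}$, $x\in B$, belong to $\mathcal N$. Their closed span $\mathcal N_0$ is separable, since $\mathring H^s$ and $\mathring H^\sigma$ are. Gram–Schmidt orthogonalization gives an orthonormal basis $(b_j)$ of $\mathcal N_0$ made of finite combinations of these functions. Each $b_j$ is therefore smooth.

Bessel's inequality gives $\sum_j|b_j(v)|^2\le\varkappa(u_v,u_v)<\infty$. This sum is lower semicontinuous, so by Baire's theorem it is bounded on some ball $V_1\subset V$. Hence
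$$\sum_j\|b_j\|^2_{L^2(V_1)}<\infty.\tag{11}$$

*Step 3: an oscillatory integral.* Choose nonnegative $\chi_1\in C_c^\infty(B\times B')$ and $\chi_2\in C_c^\infty(V_1)$, both of integral one. For $\lambda\ge1$ set
$$(S_\lambda b)(x,\theta)=\chi_1(x,\theta)\int e^{-i\lambda\Phi(x,\theta,v)}\chi_2(v)b(v)\,\mathrm dv.$$
The integral kernel of $S_\lambda^*S_\lambda$ is
$$\chi_2(v)\chi_2(v')\iint\chi_1^2\,e^{i\lambda(\Phi(x,\theta,v)-\Phi(x,\theta,v'))}\,\mathrm dx\,\mathrm d\theta.$$
After division by $|v-v'|$, the phase difference has bounded derivatives and, by (9), a gradient bounded away from zero. Integration by parts bounds the kernel by $C(1+\lambda|v-v'|)^{-p-1}$. Schur's test then gives
$$\lambda^p\|S_\lambda b\|_{L^2}^2\lesssim\|b\|_{L^2(V_1)}^2.$$

For fixed $j$, the norm $\|S_\lambda b_j\|_{L^2}$ decays faster than any power of $\lambda$, because $b_j$ is smooth and $\nabla_v\Phi\ne0$. By (11) and dominated convergence,
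$$\lambda^p\sum_j\|S_\lambda b_j\|_{L^2}^2\to0\qquad(\lambda\to\infty).\tag{12}$$

*Step 4: a lower bound.* Define the difference operator
$$\Delta_\lambda\gamma(x)=2^{-J}\sum_{j=0}^J(-1)^j\binom Jj\gamma(x+j\bar x/\lambda).$$
For large $\lambda$ and $(x,\theta)\in\operatorname{supp}\chi_1$, let $Z_{x,\theta}=\Delta_\lambda\Theta_{\lambda\theta}(x)\in\mathcal N_0$. Taylor's formula gives, uniformly,
$$e^{-i\lambda\Phi}Z_{x,\theta}(v)=\Big(\frac{1-e^{i\theta^\top\mathrm D_xF\,\bar x}}2\Big)^J+O(\lambda^{-1}).$$
By (9), the real part is at least $1/2$ for large $\lambda$. The expansion of $Z_{x,\theta}$ in $(b_j)$ converges uniformly on $V_1$, so
$$\tfrac12\chi_1(x,\theta)\le|(S_\lambda Z_{x,\theta})(x,\theta)|\le\|Z_{x,\theta}\|_{\mathcal N}\Big(\sum_j|(S_\lambda b_j)(x,\theta)|^2\Big)^{1/2}.$$
Integrate, and use Cauchy–Schwarz and (12). This gives
$$\lambda^{-p}I_\lambda\to\infty,\qquad I_\lambda:=\iint_{\operatorname{supp}\chi_1}\|Z_{x,\theta}\|_{\mathcal N}^2\,\mathrm dx\,\mathrm d\theta.\tag{13}$$

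*Step 5: upper bounds.* The Fourier symbol of $\Delta_\lambda$ is $O(\min(1,|\zeta|/\lambda)^\sigma)$. Thus $\Delta_\lambda:H^\sigma\to L^2$ has norm $O(\lambda^{-\sigma})$. If $T$ exists, apply $\Delta_\lambda$ to the first tensor factor of $T^*g_{\lambda\theta}$ and pull the second factor back to $V$. This yields $I_\lambda\lesssim\lambda^{2(s-\sigma)}$, and (13) forces $2(s-\sigma)>p$.

Now suppose only that $T_1$ exists, and put $p'=\min(p,q)$. Since $\sigma>d/2$, the symbol bound shows that the functional $\gamma\mapsto\Delta_\lambda\gamma(x)$ has norm $O(\lambda^{d/2-\sigma})$ on $H^\sigma$, hence on $\mathring H^\sigma$.

The function $Z_{x,\theta}$ uses only the values of $g_{\lambda\theta}$ within distance $C/\lambda$ of $F(x,V)$. This set is a Lipschitz image of $V$ and, through $f(x,\cdot)$, of a bounded subset of $\mathbb R^q$. It is therefore covered by $O(\lambda^{p'})$ balls of radius $1/\lambda$. So there is a cutoff equal to one on the neighborhood in question, with support of measure $O(\lambda^{p'-d})$ and $j$-th derivatives $O(\lambda^j)$.

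The product of this cutoff and $g_{\lambda\theta}$ has $H^t$ norm $O(\lambda^{t+(p'-d)/2})$ for integer $t$, and by interpolation for $t=s$. By (4) and (10), $\|Z_{x,\theta}\|_{\mathcal N}\lesssim\lambda^{s-\sigma+p'/2}$. Now (13) forces $2(s-\sigma)>p-p'$. ∎

In the example of §1.1 we have $\partial_v\Phi=\theta x$. The family is effective with $p=1$, so neither operator exists with $\sigma=s$.

### 3.4 The exact thresholds

**Theorem 3.3** (Main theorem). *Let Assumption 3.1 hold and let $d/2<\sigma\le s$. Suppose that $f$ is smooth, with $\operatorname{rank}\mathrm Df=d$ and $\operatorname{rank}\mathrm D_af=q$ on $\Gamma$. Suppose that, for some smooth $u_0$, the class $\mathbb U$ contains $u_0+\tilde u$ for every sufficiently small polynomial map $\tilde u$ of degree at most two with $\tilde u(0)=0$. Then*
$$T\text{ exists for some policy kernel}\iff s-\sigma>\frac{d+q}2,$$
$$T_1\text{ exists for some policy kernel}\iff s-\sigma>\frac d2.$$
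*Whenever some kernel works, one of the kernels (6) does.*

*Proof.* Sufficiency is Theorem 3.1 with $\tau$ close to $q/2$. For necessity, Theorem 3.2 shows that it is enough to find an effective family with $p=d+q$.

Fix an interior point $x_0\ne0$. Any value and first derivative at $x_0$ are attained by a quadratic map vanishing at zero. Indeed, if $P$ is the affine map with those data, take $P(x)-P(0)|x-x_0|^2/|x_0|^2$.

The matrix $B_0=\mathrm D_af(x_0,u_0(x_0))$ is injective. After a small quadratic change of $u_0$ that preserves $u_0(x_0)$, we may thus assume $\mathrm Df_{u_0}(x_0)\ne0$. Choose $\theta_0$ with $\xi=B_0^\top\theta_0\ne0$. Let $u_v=u_0+\sum_jv_j\tilde u_j$, where, with coordinate vectors $\mathsf e_j$,
$$\tilde u_j(x_0)=\mathsf e_j\quad(j\le q),\qquad \tilde u_{q+l}(x_0)=0,\quad\mathrm D\tilde u_{q+l}(x_0)=\xi\mathsf e_l^\top\quad(l\le d).$$

At $v=0$ we have $\partial_{v_j}\Phi=\theta^\top\mathrm D_af(x,u_0(x))\tilde u_j(x)$. At $(x_0,\theta_0)$, the first $q$ of these functions have the independent $\theta$-gradients $B_0\mathsf e_j$. The other $d$ have zero $\theta$-gradient and the independent $x$-gradients $|\xi|^2\mathsf e_l$. The rank is therefore $d+q$. ∎

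**Remark 3.2** (Few parameters). Let $\mathbb U$ be parameterized injectively by a compact set $\mathbb V\subset\mathbb R^{d_v}$, with gains jointly $C^k$ in $(x,v)$. Suppose that $\mathrm D_{(x,v)}F$ has rank $d$ on $\mathbb X\times\mathbb V$. Fact 2.2 and the embedding
$$H^s(\mathbb R^{d+d_v})\subset H^\sigma(\mathbb R^d)\otimes H^{s-\sigma}(\mathbb R^{d_v})$$
show that $T$ exists, with a Sobolev kernel on $\mathbb V$, whenever $s-\sigma>d_v/2$. If the family is effective, Theorem 3.2 shows that this condition is also necessary. Each effective parameter thus costs half a derivative.

**Remark 3.3** (Open-loop models). The proof of Theorem 3.2 does not use $u_v(0)=0$, and it uses $\mathring H^\sigma$ only through its embedding in $H^\sigma(\mathbb X)$. Apply it to constant inputs and $f(x,a)=(x+a)/2$ on $[-1,1]^2$. Then $g\mapsto g\circ f$ is not bounded from $\mathring H^s$ to $H^s(\mathbb X)\otimes\mathcal N$ for any input RKHS $\mathcal N$. Hence [4, Th. 1] also cannot hold without a loss.

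## 4 Learning of the Koopman–Nemytskii Operator

### 4.1 Problem setting

**Assumption 4.1.** The number $\nu=s-d/2$ is not an integer. The data are $y_i=f(z_i)$, $i=1,\dots,m$. The points $z_i$ have fill distance $\eta$ in a compact set $\mathbb D\supset\Gamma$ that satisfies an interior cone condition.

The condition on $\nu$ holds for all Wendland kernels. A closed-loop snapshot supplies the point $z_i=(x_i,u_i(x_i))$. We write $\mu=\min(\nu,1)$.

The estimator has two stages. First choose $\hat M$ with $\hat M(z_i)z_i=y_i$ for all $i$ and $\|\hat M\|_{C^k}\le2L$. Any fit whose norm is within a factor two of the infimum qualifies. Define $\hat f$, $\hat f_u$ and $\hat A_u$ from $\hat M$ as in §3.

Second, discretize on a grid of mesh size $h\le1$. Take a nonnegative $\vartheta\in C_c^\infty((-1,1)^d)$ whose integer translates sum to one. Let $\ell_l$ be the tensor Lagrange polynomials for the nodes $l\in\{0,\dots,r\}^d$. For a fixed integer $N\ge1$ define
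$$Q\gamma(y)=\sum_{j\in\mathbb Z^d}\vartheta(y/h-j)\sum_l\ell_l\Big(\frac{y/h-j}N\Big)\gamma\big(h(j+Nl)\big)=:\sum_{b\in h\mathbb Z^d}w_b(y)\gamma(b).$$
The weights $w_b$ are smooth and vanish unless $|y-b|\le CNh$. The operator $Q$ reproduces polynomials of degree $r$. Also $\ell_0(0)=1$, while $\ell_l(0)=0$ for $l\neq0$. By Taylor's formula,
$$\sum_b|w_b(y)|\le\Lambda:=1+\frac CN,\qquad|Q\gamma(y)-\gamma(y)|\le C(Nh)^\nu\|\gamma\|_{C^\nu(B(y,CNh))},\tag{14}$$
with $C$ independent of $N$. A large $N$ makes the weights almost positive without lowering the order. This matters only in §4.3.

The single-step predictor is
$$\hat g_1(x,u)=\hat f_u(x)^\top(Q\mathbf g)(\hat f_u(x)).\tag{15}$$
The linear map $g\mapsto\hat g_1$ has rank $O(h^{-d})$.

If $s\ge\sigma+\tau+d/2$ as in Proposition 3.1, the components of $w_b(\hat f_u(x))\hat f_u(x)$ belong to $\mathring H^\sigma\otimes\mathcal N_{\varkappa_\tau}$. In that case
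$$\hat g_1(x,u)=\langle g,\hat T(\phi_x^\sigma\otimes\varphi_u)\rangle$$
for a bounded finite-rank operator $\hat T$. The error bounds below do not need this extra condition on $s$.

### 4.2 Single-step error and its optimality

**Proposition 4.1.** *Under Assumptions 3.1 and 4.1, for sufficiently small $\eta$,*
$$|\hat f_u(x)-f_u(x)|\lesssim\eta^k|x|,\qquad x\in\mathbb X,\ u\in\mathbb U.$$

*Proof.* Fix $z\in\mathbb D$. Let $\tilde E$ be the Taylor polynomial of $\hat M-M$ at $z$, of degree $\lceil k\rceil-1$, and put $P(z')=\tilde E(z')z'$. Since $(\hat M-M)(z_i)z_i=0$, we have $|P(z_i)|\lesssim\eta^k(|z|+\eta)$ at the data points within distance $O(\eta)$ of $z$.

Fact 2.3 extends this bound to $\mathbb D\cap B(z,\eta)$. By the cone condition, this set contains a ball of radius $c\eta$. Rescaling and the equivalence of norms on polynomials give
$$|P|+\eta|\mathrm DP|\lesssim\eta^k(|z|+\eta)\quad\text{on }B(z,\eta).$$
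If $|z|\ge\eta$, this yields $|P(z)|\lesssim\eta^k|z|$. Otherwise $0\in B(z,\eta)$, and the same bound follows from $P(0)=0$. Finally, $P(z)=\hat f(z)-f(z)$ and $|(x,u(x))|\lesssim|x|$. ∎

**Theorem 4.1** (Single-step error). *Under Assumptions 3.1 and 4.1, for sufficiently small $\eta$ and all $g\in\mathring H^s$, $x\in\mathbb X$, $u\in\mathbb U$,*
$$|\hat g_1(x,u)-g(f_u(x))|\lesssim\varepsilon\,\|g\|_{\mathring H^s}|x|,\qquad\varepsilon:=\eta^{k\mu}+h^\nu.$$
*The constant depends on $f$ only through $L$. For $\eta\asymp m^{-1/(d+q)}$ and large $m,n$, a predictor of rank at most $n$ therefore attains*
$$\varepsilon\asymp m^{-k\mu/(d+q)}+n^{-\nu/d}.\tag{16}$$

*Proof.* Write $y=f_u(x)$ and $\hat y=\hat f_u(x)$. The error is at most
$$|\hat y|\,|(Q\mathbf g-\mathbf g)(\hat y)|+|\hat y-y|\,|\mathbf g(\hat y)|+|y|\,|\mathbf g(\hat y)-\mathbf g(y)|.$$
We have $|y|,|\hat y|\lesssim|x|$ and $\|\mathbf g\|_{C^\nu}\lesssim\|g\|_{\mathring H^s}$. Apply (14) and Proposition 4.1. For (16), take $h\asymp n^{-1/d}$. ∎

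Since $k\mu>\nu$, the exponent in (16) for $n\asymp m$ is strictly larger than $\nu/(d+q)$.

**Theorem 4.2** (Optimality). *Let $f^0(z)=M^0(z)z$ satisfy Assumption 3.1, with $\nu\notin\mathbb N$, $\|M^0\|_{C^k}<L$ and $f^0(\Gamma)\subset\operatorname{int}\mathbb X$. Suppose that the graphs of the policies cover a nonempty open set on which $\mathrm Df^0$ has rank $d$.*

*Consider any deterministic method that evaluates $f$ at $m$ points, possibly adaptively, and returns a linear map $g\mapsto\hat g$ of rank at most $n$ into functions on $\mathbb X\times\mathbb U$. As $M$ ranges over any fixed small $C^k$ neighborhood of $M^0$,*
$$\sup_{M,\ g\ne0,\ x\ne0,\ u}\frac{|\hat g(x,u)-g(f_u(x))|}{\|g\|_{\mathring H^s}|x|}\gtrsim m^{-k\mu/(d+q)}+n^{-\nu/d}.$$

*Proof.* Shrink the open set to a ball $O$ such that $O$ and the open set $f^0(O)$ stay away from the origin. Let $\chi$ denote a smooth bump supported in the unit ball of the appropriate dimension, with $\chi(0)=1$. Since $|x|$ is bounded, it suffices to bound the absolute error from below.

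*The first term.* Run the method on $f^0$. Some ball $B(z_*,R)\subset O$ with $R\asymp m^{-1/(d+q)}$ contains no query. Put $\delta=cR^k$ and
$$M^1(z)=M^0(z)+\delta\,\chi\Big(\frac{z-z_*}R\Big)\frac{\mathsf e_1z^\top}{|z|^2}.$$
For small fixed $c$, this matrix function lies in the prescribed neighborhood. The two systems produce the same data, but their values at $z_*$ differ by $\delta\mathsf e_1$.

Take $g(y)=y_1$ if $\nu>1$, and $g(y)=\delta^\nu\chi((y-f^0(z_*))/\delta)$ if $\nu<1$. Then $\|g\|_{\mathring H^s}\lesssim1$, and the two true values differ by $\delta^\mu$. The common prediction misses one of them by at least $\delta^\mu/2$.

*The second term.* Place $2n$ disjoint balls $B(\bar y_j,\delta)$ in $f^0(O)$, now with $\delta\asymp n^{-1/d}$. Put $g_j(y)=\delta^\nu\chi((y-\bar y_j)/\delta)$. Disjointness gives $\|\sum_jc_jg_j\|_{H^t}\lesssim\delta^{s-t}|c|$ for integer $t$. Interpolation and (4) then give $\|\sum_jc_jg_j\|_{\mathring H^s}\lesssim|c|$.

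Choose $(x_i,u_i)$ with $f^0_{u_i}(x_i)=\bar y_i$. The matrix $[g_j(\bar y_i)]$ equals $\delta^\nu I_{2n}$, while $[\hat g_j(x_i,u_i)]$ has rank at most $n$. Their difference has squared Frobenius norm at least $n\delta^{2\nu}$. Some row thus has norm at least $\delta^\nu/\sqrt2$. Take $c$ to be the unit vector along that row. ∎

### 4.3 Multi-step error and accumulated cost

**Assumption 4.2.** We have $f(\Gamma)\subset\operatorname{int}\mathbb X$. There are $C_0$ and $\rho_0\in(0,1)$ such that $|f_u^t(x)|\le C_0\rho_0^t|x|$ for all $x\in\mathbb X$, $u\in\mathbb U$ and $t\ge0$.

For nodes $b,b'\in h\mathbb Z^d\cap\mathbb X$, define lifted states $c_b^t\in\mathbb R^d$ and predictions by
$$c_b^1=w_b(\hat f_u(x))\hat f_u(x),\qquad c_b^{t+1}=\sum_{b'}w_b(\hat f_u(b'))\hat A_u(b')c_{b'}^t,\qquad\hat g_t(x,u)=\sum_b\mathbf g(b)^\top c_b^t.\tag{17}$$
This is a linear recursion of dimension $O(h^{-d})$. When Proposition 3.1 applies, its coefficients belong to $\mathcal N_{\varkappa_\tau}$ as functions of $u$. The recursion is then bilinear in $(c^t,\varphi_u)$.

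**Theorem 4.3** (Multi-step error). *Let Assumptions 3.1, 4.1 and 4.2 hold, and let $\rho_0<\rho<1$. There is an $N$ such that, for all sufficiently small $\eta$ and $h$,*
$$|\hat g_t(x,u)-g(f_u^t(x))|\lesssim\varepsilon\rho^t\|g\|_{\mathring H^s}|x|$$
*for all $t\ge1$, $g\in\mathring H^s$, $x\in\mathbb X$ and $u\in\mathbb U$.*

*Proof.* Fix $\rho_1\in(\rho_0,\rho)$ and choose $N$ with $\Lambda\rho_1<\rho$. Normalize $\|g\|_{\mathring H^s}=1$. For small $\eta$ and $h$, strict invariance ensures that the balls $B(\hat f_u(x),CNh)$ and the segments $[f_u(x),\hat f_u(x)]$ lie in $\mathbb X$.

*Step 1: products along approximate orbits.* Call $(x_j)\subset\mathbb X$ a $\delta$-orbit if $|x_{j+1}-f_u(x_j)|\le\delta$ for all $j$. Let each $B_j$ be either $\hat A_u(x_j)$ or $\mathrm D\hat f_u(x_j)$. We claim that, for small $\delta$ and $\eta$,
$$|B_{t-1}\cdots B_0|\lesssim\rho_1^t.\tag{18}$$

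Put $A=\mathrm Df_u(0)$. Assumption 4.2 gives $|A^t|\le C_0\rho_0^t$. The norm $|y|_u=\sup_t\rho_0^{-t}|A^ty|$ satisfies $|y|\le|y|_u\le C_0|y|$ and $|Ay|_u\le\rho_0|y|_u$.

Proposition 4.1 gives $|\hat A_u(0)-A|\lesssim\eta^k$, so $|B_j-A|\lesssim|x_j|+\eta^k$. Hence there is a $\delta_1>0$ such that, for small $\eta$, the operator norm of $B_j$ in $|\cdot|_u$ is at most $\rho_1$ whenever $|x_j|\le\delta_1$.

Choose $t_0$ with $|f_u^{t_0}|\le\delta_1/2$ on $\mathbb X$ for all $u$. The maps $f_u$ are uniformly Lipschitz. For small $\delta$ we therefore have $|x_j-f_u^{t_0}(x_{j-t_0})|\le\delta_1/2$ for every $j\ge t_0$. All factors after the first $t_0$ then have norm at most $\rho_1$, which proves (18).

*Step 2: error of the fitted system.* Orbits of $\hat f_u$ are $\delta$-orbits, so $|\mathrm D\hat f_u^t|\lesssim\rho_1^t$. With $x_j=f_u^j(x)$,
$$|\hat f_u^t(x)-f_u^t(x)|\le\sum_{j<t}\big|\hat f_u^{t-1-j}(\hat f_u(x_j))-\hat f_u^{t-1-j}(f_u(x_j))\big|\lesssim\sum_{j<t}\rho_1^{t-1-j}\eta^k\rho_0^j|x|\lesssim\eta^k\rho_1^t|x|.$$
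As in the proof of Theorem 4.1, it follows that
$$|g(\hat f_u^t(x))-g(f_u^t(x))|\lesssim\eta^{k\mu}\rho_1^t|x|.\tag{19}$$

*Step 3: smoothness of the iterates.* Define $(\mathcal K\mathbf g)(x)=\hat A_u(x)^\top\mathbf g(\hat f_u(x))$. Then
$$g(\hat f_u^t(x))=x^\top(\mathcal K^t\mathbf g)(x),\qquad\hat g_t(x,u)=x^\top((\mathcal KQ)^t\mathbf g)(x).$$

For $1\le j\le r$ we have $|\mathrm D^j\hat f_u^t|\lesssim(1+t)^{j-1}\rho_1^t$. To see this, differentiate the chain-rule product for $\mathrm D\hat f_u^t$ a further $j-1$ times. There are at most $t^{j-1}$ terms. Each has at most $j-1$ differentiated factors, which are bounded by induction on $j$. The remaining factors form at most $j$ consecutive blocks, to which (18) applies.

The same count applies to the product of the matrices $\hat A_u(\hat f_u^j(x))$, $j<t$. Consequently, uniformly over balls $B\subset\mathbb X$,
$$\|\mathcal K^t\mathbf g\|_{C^\nu(B)}\lesssim(1+t)^r\rho_1^t.\tag{20}$$

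*Step 4: error of the discretization.* Expand $(\mathcal KQ)^j$ at a point as a sum over paths of nodes. Each path with nonzero weight is a $\delta$-orbit when $h$ and $\eta$ are small. The absolute weights sum to at most $\Lambda^j$. By (18), the supremum-norm operator bound for $(\mathcal KQ)^j$ on $\mathbb X$ is $O((\Lambda\rho_1)^j)$. Now use
$$(\mathcal KQ)^t-\mathcal K^t=\sum_{j<t}(\mathcal KQ)^j\mathcal K(Q-I)\mathcal K^{t-1-j}.$$
By (14) and (20), the right side applied to $\mathbf g$ is bounded by $Ct(1+t)^r(\Lambda\rho_1)^th^\nu\lesssim\rho^th^\nu$. Multiply by $|x|$ and add (19). ∎

Consider stage costs $\sum_jg_{u,j}(x)^2$ with
$$\sup_{u\in\mathbb U}\sum_j\|g_{u,j}\|_{\mathring H^s}^2<\infty.\tag{21}$$
These include $|x|^2+|u(x)|^2$ and the kernel quadratic forms of [1]. The undiscounted accumulated cost is
$$\psi(x,u)=\sum_{t\ge0}\sum_jg_{u,j}(f_u^t(x))^2.$$
Define $\hat\psi$ by substituting the predictions (17) for $t\ge1$.

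**Theorem 4.4** (Policy evaluation). *Under (21) and the conditions of Theorem 4.3,*
$$|\hat\psi(x,u)-\psi(x,u)|\lesssim\varepsilon|x|^2,\qquad x\in\mathbb X,\ u\in\mathbb U.$$

*Proof.* Both $g_{u,j}(f_u^t(x))$ and its prediction are $O(\rho^t\|g_{u,j}\||x|)$. Their difference is $O(\varepsilon\rho^t\|g_{u,j}\||x|)$. Their squares thus differ by $O(\varepsilon\rho^{2t}\|g_{u,j}\|^2|x|^2)$. Sum over $t$ and $j$. ∎

### 4.4 Example: The storage tank

The tank model of [1] has $d=q=1$, $\mathbb X=[-2,2]$, and
$$f(x,a)=x-R(a),\qquad R(a)=(18+7\cdot0.05^a)^{-1/2}-0.2.$$
Here $R(0)=0$ and $0<R'<1$. Take $s=2$, as in [1], and $k=3$. For large $L$, let $\mathbb U$ be the infinite-dimensional class of policies with $\|W_u\|_{C^3}\le L$ and $1/10\le u'\le1/2$ on $\mathbb X$.

Then $1/2\le f_u'\le\rho_0$ for some $\rho_0<1$, and $\mathbb D=\Gamma$ is a union of two triangles. The class contains the small quadratic perturbations of $u_0(x)=x/4$. All the preceding theorems therefore apply.

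A kernel admitting $T$ exists exactly for $1/2<\sigma<1$. A kernel admitting $T_1$ exists exactly for $1/2<\sigma<3/2$. With $n\asymp m$, the prediction error is $O(m^{-3/2}\rho^t|x|)$ over the whole class. The single-step rate is optimal over a $C^3$ neighborhood of the system. By comparison, (3) states $m^{-3/4}$ for a one-parameter class.

## 5 Feedback Controller Synthesis

For a probability distribution of initial states on $\mathbb X$, put $J(u)=\mathbb E\,\psi(x,u)$ and $\hat J(u)=\mathbb E\,\hat\psi(x,u)$.

**Theorem 5.1** (Suboptimality). *Under the conditions of Theorem 4.4, let $\hat u\in\mathbb U$ satisfy $\hat J(\hat u)\le\inf_{\mathbb U}\hat J+\delta$. Then*
$$J(\hat u)-\inf_{\mathbb U}J\le C(\eta^{k\mu}+h^\nu)+\delta.$$

*Proof.* Theorem 4.4 gives $\sup_{\mathbb U}|J-\hat J|\le C'\varepsilon$. For every $u\in\mathbb U$,
$$J(\hat u)\le\hat J(\hat u)+C'\varepsilon\le\hat J(u)+\delta+C'\varepsilon\le J(u)+\delta+2C'\varepsilon.\qquad∎$$

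The conclusion of [1] asks about synthesis over nonparametric classes. Theorem 5.1 gives an accuracy guarantee for bounded, uniformly stabilizing, strictly invariant classes, in discrete time and without input affinity. It does not give an efficient way to minimize $\hat J$, which may be nonconvex.

## 6 Conclusion

Linear dependence on a policy feature costs Sobolev regularity. Under the smoothness, rank and richness conditions of Theorem 3.3, the Koopman–Nemytskii operator exists precisely when the loss exceeds $(d+q)/2$. Its operator-valued form exists precisely when the loss exceeds $d/2$. The kernels (6) attain both ranges. Neither these thresholds nor the learning rate (16) involves the number of policy parameters.

The learning results assume exact data and use a norm-constrained fit whose computational cost we have not analyzed. We leave open the optimal rate for kernel EDMD with the kernels (6), and the efficient minimization of $\hat J$ over nonparametric classes.
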